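\documentclass[journal,a4paper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Enc}{\operatorname{Enc}}

\title{Coded FFT with Faults During the Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded FFT protects the local transforms of a distributed FFT, but it assumes that nothing fails during the all-to-all transposes. We ask what it costs to drop this assumption. We use the synchronous one-port model with $P$ processors, fixed schedules, exact arithmetic and blocks of at least $\log P$ symbols. For every $\epsilon>0$ and large $P$, we give an all-to-all algorithm whose rounds and bandwidth are both within a factor $1+\epsilon$ of the fault-free minimum-round algorithm. It withstands $f\le\delta(\epsilon)P$ adversarially corrupted messages in \emph{every} round, in the sense that all but $O_\epsilon(f)$ processors still exchange their blocks with one another. For transposing $(P,K)$ MDS-coded data with $P\le 2K$, under crashes at arbitrary times, we obtain two sharp thresholds. With negligible overhead, one can tolerate $P-K$ crashes if and only if $P-K=o(\log K)$, and $(1-o(1))(P-K)$ crashes if and only if $P-K=o(K)$. The upper bounds extend to a complete FFT with encoded input and output.
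\end{abstract}

\section{Introduction}
Large Fourier transforms are computed on many processors by alternating local FFTs with \emph{transposes}, in which each processor has a block of data for every other one. On a large machine, some processors may crash or fall behind before the computation ends.

Jeong, Low and Grover~\cite{JLG} protect this computation by adding $P-K$ parity processors to $K$ systematic ones. Any $K$ processors that finish a local FFT can continue. They identify the transpose as the dominant cost, and show that the cost of encoding does not exceed it when $P-K=o(\log K)$. Their transpose, however, runs among the $K$ survivors and must itself be free of faults. The most expensive step is thus left unprotected.

In this work we ask: \emph{can the transpose be protected at negligible communication overhead, and against how many faults?} The difficulty is that a transpose with about $\log P$ rounds relies on forwarding. Halfway through the hypercube schedule, one processor holds blocks from $\sqrt P$ senders to $\sqrt P$ receivers. A typical block makes $\frac12\log P$ hops, so a small constant fault rate can destroy almost every block. Errors must therefore be corrected in transit, and both the encoding and the correction must use the same faulty network.

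Earlier work on coded transforms either has a master node~\cite{YMA} or studies encoding over a reliable network~\cite{JLG,WR}. The closest results concern \emph{almost-everywhere transmission}, introduced by Dwork et al.~\cite{DPPU}, where a few correct processors may be given up. A constant fraction of faulty nodes~\cite{JRV} or edges~\cite{BMVY,BM} can be tolerated with polylogarithmic work per message. Bafna and Minzer~\cite{BM} achieve this with constant degree and $\widetilde O(\log P)$ rounds. In these results the faulty set is fixed. Fischer and Parter~\cite{FP} allow the faulty edges to change every round, and deliver all messages when only a small fraction of the edges at each node are faulty. They work in the congested clique, whose rounds each correspond to $P-1$ one-port rounds, and their deterministic algorithm for a constant fraction takes $O(\log P)$ such rounds. Censor-Hillel and Soto~\cite{CS} handle crashes in the congested clique after some initial fault-free rounds. We know of no earlier one-port algorithm that withstands a constant fraction of changing faults within even a constant factor of both costs of the minimum-round transpose. Unlike~\cite{BM}, we treat only the simultaneous all-to-all exchange, and each processor uses $O(\log P)$ neighbors.

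Our contributions are as follows. All concern fixed schedules, and the upper bounds need large $P$ and blocks of at least $\log P$ symbols.
\begin{itemize}
\item We give an all-to-all algorithm with $1+\epsilon$ times the rounds and bandwidth of the minimum-round algorithm. If $f\le\delta(\epsilon)P$ messages are corrupted in every round, it gives up $O_\epsilon(f)$ processors. If $f$ fixed processors are faulty, it gives up only $O_\epsilon(f/\log P)$ others (Section~\ref{sec:a2a}).
\item We use it to compute an FFT, with encoded input and output, in which faults may occur at any time (Section~\ref{sec:fft}).
\item We prove lower bounds for transposing MDS-coded data with $P\le2K$, and obtain the two thresholds stated in the abstract. Some extra rounds are essential: with exactly $\log P$ rounds, a single crash requires $P-K\ge\sqrt{P/3}$ (Section~\ref{sec:cost}).
\end{itemize}

\section{System Model and Preliminaries}

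\subsection{Distributed Computing Model}
There are $P$ fully connected processors and no master. We write $r=P-K$ for the number of parity processors. Symbols are complex numbers, and local computation is exact and is not charged. Logarithms are to base $2$.

\subsection{Communication Model}
Communication proceeds in synchronous rounds. In one round a processor sends at most one message and receives at most one. The \emph{schedule}, which specifies the senders, receivers and message lengths, is fixed in advance. As in~\cite{JLG}, the cost is $C_1\alpha+C_2\beta$. Here $C_1$ counts rounds, and $C_2$ is the sum over rounds of the longest message length.

\begin{definition}[All-to-all]
In an all-to-all with block size $\mu$, processor $u$ starts with a block $M_{u,v}\in\mathbb C^\mu$ for each processor $v$. Processor $v$ must output $M_{u,v}$ for every $u$.
\end{definition}

Our benchmark is that of~\cite{JLG}, the minimum-round algorithm of Bruck et al.~\cite{Bruck}. For $P$ a power of two, it has
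\begin{equation}\label{eq:bench}
C_1=\log P,\qquad C_2=\frac{P\mu}{2}\log P .
\end{equation}

\subsection{Fault Model}
A \emph{fault pattern} is a sequence of sets of processors $\Phi_1,\Phi_2,\dots$. A message sent in round $t$ by a member of $\Phi_t$ is \emph{affected}: an adversary who knows the algorithm and the data may replace it by any string of the same length. A lost or late message is read as zeros.

A pattern is \emph{$f$-mobile} if $|\Phi_t|\le f$ for all $t$. This covers a different set of stragglers in each round. A fixed set $S$ of arbitrarily faulty processors is covered by $\Phi_t=S$, because the others see only the messages of $S$. A processor \emph{crashes} if, from some moment on, all its messages and its output are lost.

\subsection{Two Facts About $\mathrm{SL}_2$}
Fix a power of two $\theta\le1/32$. The notation $O(\theta)$ hides only absolute constants. For a prime $p$, let $G=\mathrm{SL}_2(\mathbb F_p)$ and $Q=|G|=p^3-p$.

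\begin{lemma}\label{lem:exp}
There is a multiple $\Delta$ of $1/\theta$, independent of $p$, and a multiset $\{s_1,\dots,s_\Delta\}$ in $G$, invariant under inversion, with the following property. For $A\subseteq G$ let
\[
\Gamma(A)=\{v\in G:\ vs_a\in A\text{ for more than }\theta\Delta\text{ values of }a\}.
\]
If $|A|\le\theta Q/2$, then $|\Gamma(A)|\le|A|/4$.
\end{lemma}
\begin{proof}
We use a standard consequence of Selberg's theorem~\cite[Sec.~4.4]{Lub}. There is an absolute $\kappa>0$ such that the Cayley graph of $G$ with generators
$\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$,
$\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$
has normalized second eigenvalue at most $1-\kappa$. After we add four copies of the identity, all nontrivial eigenvalues lie in $[0,1-\kappa/2]$. Choose $j$ with $(1-\kappa/2)^j\le\theta/4$ and $8^j\ge1/\theta$, and let the $s_a$ be the $\Delta=8^j$ products of length $j$. The expander mixing lemma gives
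\[
\theta|\Gamma(A)|\le\frac{|A||\Gamma(A)|}{Q}+\frac\theta4\sqrt{|A||\Gamma(A)|}.
\]
The first term on the right is at most $\theta|\Gamma(A)|/2$, and the claim follows.
\end{proof}

The existence part of the next lemma is due to Babai and Erd\H{o}s~\cite{BE}.

\begin{lemma}\label{lem:route}
Let $d=\lceil\log Q+\log\log Q\rceil$. There are $g_1,\dots,g_d\in G$ such that every $g\in G$ can be written as
$g=g_d^{\eta_d(g)}\cdots g_1^{\eta_1(g)}$ with $\eta_t(g)\in\{0,1\}$. Moreover,
$\sum_{g,t}\eta_t(g)\le(\frac12+o(1))Qd$ as $p\to\infty$.
\end{lemma}
\begin{proof}
Let $W_t$ be the set of elements that cannot be written in this way using $g_1,\dots,g_t$. Then $|W_0|=Q-1$ and $W_t=W_{t-1}\cap g_tW_{t-1}$. Averaging over $g_t$, we can ensure $|W_t|/Q\le(|W_{t-1}|/Q)^2$. Hence $|W_d|\le Q(1-1/Q)^{2^d}<1$.

Distinct elements have distinct words $\eta(g)$. By Hoeffding's inequality, at most $2^d\exp(-2d^{1/3})=o(Q)$ binary words of length $d$ have weight above $d/2+d^{2/3}$. This gives the second claim.
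\end{proof}

\section{Coded All-to-All Communication}\label{sec:a2a}

We first take the processors to be the elements of $G$. We split the data into \emph{diagonals} $(M_{u,gu})_{u\in G}$, one for each $g\in G$. Diagonal $g$ has one block at each processor, and it is delivered by multiplying all positions by $g$ on the left. We place parity checks along right multiplication by the $s_a$. Left and right multiplication commute, so the same few rounds check all diagonals, wherever each has moved.

We do not try to produce an exact codeword before routing starts. Instead, each diagonal carries a \emph{tower} that grows as it travels. Level $0$ is the data, and each further level holds syndromes of the level below. A new level is computed with errors. We accept those errors permanently, and the later levels keep more from accumulating.

Several ingredients are classical. Periodic repair by noisy local checks goes back to Taylor~\cite{Taylor}. Our repair is one iteration of expander decoding~\cite{SS,Zemor}, and a cascade of shrinking syndromes appears in Spielman's codes~\cite{Spielman}. Commuting left and right Cayley graphs are used for locally testable codes in~\cite{DELLM}. Here one of the two actions does the routing, and the cascade is built under faults while the data moves.

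Set $h=\theta\Delta$, $b=\Delta/\theta$ and $J=\lceil d/b\rceil$. Fix a Reed--Solomon code of length $\Delta$ and dimension $\Delta-2h$, with $2h\times\Delta$ parity-check matrix $H$. Starting from the block size $\mu_0$, define
\[
\nu_\ell=\Big\lceil\frac{\mu_\ell}{\Delta-2h}\Big\rceil,\qquad \mu_{\ell+1}=2h\nu_\ell .
\]
The map $\Enc$ pads a block of $\mu_\ell$ symbols with zeros and encodes it into a word of $\Delta$ \emph{parts}, each of $\nu_\ell$ symbols. Any word $y$ of this shape has a syndrome $Hy$ of $\mu_{\ell+1}$ symbols. Two distinct words with the same syndrome differ in more than $2h$ parts.

Level $\ell$ of a tower is an array $x_\ell:G\to\mathbb C^{\mu_\ell}$. Each tower has a current offset $\bar g$, and its entries of \emph{index} $u$ are stored at processor $\bar gu$.

\begin{algorithm}[All-to-all on $G$]\label{alg:inner}
For each $g\in G$, start a tower with $x_0(u)=M_{u,gu}$ and $\bar g=1$. In period $j=1,\dots,J$, do the following for all towers simultaneously.
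\begin{enumerate}
\item \emph{Scatter} ($\Delta$ rounds). In round $a$, index $u$ sends part $a$ of $\Enc(x_\ell(u))$ to index $us_a$, for all $\ell\le j-1$. Let $y_\ell(v)$ be the word of $\Delta$ parts received by index $v$.
\item \emph{Grow.} Create level $j$ by setting $x_j(v)=Hy_{j-1}(v)$.
\item \emph{Check.} For $\ell\le j-2$, replace $y_\ell(v)$ by the word within $h$ parts of it that has syndrome $x_{\ell+1}(v)$, if there is one.
\item \emph{Return} ($\Delta$ rounds). In round $a$, index $v$ sends part $a$ of $y_\ell(v)$ to index $vs_a^{-1}$, for all $\ell\le j-2$. Index $u$ then replaces $x_\ell(u)$ by the block whose encoding is within $h$ parts of the returned word, if there is one.
\item \emph{Move} (at most $b$ rounds). For $t=(j-1)b+1,\dots,\min(jb,d)$, each processor $z$ sends to $g_tz$ its entries of all towers with $\eta_t(g)=1$. Their offsets become $g_t\bar g$.
\end{enumerate}
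At the end $\bar g=g$, and processor $gu$ outputs $x_0(u)$ as $M_{u,gu}$.
\end{algorithm}

In round $a$ of Step 1, processor $z=\bar gu$ sends to $\bar gus_a=zs_a$, whatever the offset. The traffic of all towers therefore fits in one message. The same holds in Step 4, so every round follows a permutation of $G$ and obeys the one-port rule.

\begin{theorem}\label{thm:inner}
Let $\lambda=\Delta(b+4)$. For sufficiently large $p$ and $\mu_0\ge\log Q$, Algorithm~\ref{alg:inner} has
\[
C_1\le(1+O(\theta))\log Q,\qquad C_2\le(1+O(\theta))\frac{Q\mu_0}{2}\log Q .
\]
For every $f$-mobile pattern with $f\le\theta Q/(5\lambda)$, there is a set $B\subseteq G\times G$, depending only on the pattern, such that $|B|\le\lambda fQ$ and $M_{u,v}$ is delivered correctly whenever $(u,v)\notin B$.
\end{theorem}
\begin{proof}
\emph{Cost.} There are at most $d+2\Delta J\le(1+2\theta)d+2\Delta$ rounds. Let $\bar\mu=\sum_{\ell=0}^J\mu_\ell$. Since $\mu_{\ell+1}\le\frac{2\theta}{1-2\theta}\mu_\ell+2h$ and $hJ\le\theta^2d+h$,
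\[
\bar\mu\le\mu_0+\frac{2\theta}{1-2\theta}\bar\mu+2\theta^2d+2h .
\]
Thus $\bar\mu\le(1+O(\theta))\mu_0$ for large $p$. By Lemma~\ref{lem:route}, Step 5 contributes at most $(\frac12+o(1))Qd\bar\mu$ to $C_2$ in total. Steps 1 and 4 contribute at most $2\Delta JQ\bar\mu\le(2\theta+o(1))Qd\bar\mu$.

\emph{The invariant.} Fix one tower. Let $x_0^*$ be its input diagonal. For $\ell\ge1$, let $x_\ell^*$ be the value that level $\ell$ \emph{actually had when it was created}, errors included. Let
\[
y_\ell^*(v)=\Big(\Enc\big(x_\ell^*(vs_a^{-1})\big)_a\Big)_{a=1}^{\Delta}
\]
be the word that a fault-free scatter of $x_\ell^*$ would give to $v$. We claim that at the start of period $j$, for $1\le j\le J+1$, there are sets $A_0,\dots,A_{j-1}$ and $E_0,\dots,E_{j-2}$, determined by the pattern and $g$, such that:
\begin{itemize}
\item[(i)] $x_\ell(u)=x_\ell^*(u)$ for $u\notin A_\ell$, and $|A_\ell|\le\lambda f$;
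\item[(ii)] the top level satisfies $|A_{j-1}|\le bf$;
\item[(iii)] $x_{\ell+1}^*(v)=Hy_\ell^*(v)$ for $v\notin E_\ell$, and $|E_\ell|\le\Delta(b+2)f$.
\end{itemize}
Here $j=J+1$ denotes the end of the algorithm. For $j=1$, take $A_0=\emptyset$.

\emph{Induction step.} In period $j$, let $U$ be the set of indices that receive an affected message in Step 1 or send one in Step 4. Let $W$ be the set of indices whose entries travel in an affected message in Step 5. Each processor holds exactly one index of the tower, so $|U|\le2\Delta f$ and $|W|\le bf$.

For the new level, put
\[
E_{j-1}=U\cup\bigcup_{a}A_{j-1}s_a .
\]
Outside this set $y_{j-1}(v)=y_{j-1}^*(v)$, and hence $x_j^*(v)=Hy_{j-1}^*(v)$. By (ii), $|E_{j-1}|\le\Delta(b+2)f$. The earlier sets $E_\ell$ are kept, so (iii) holds.

For a level $\ell\le j-2$, put
\[
\Lambda_\ell=\Gamma(A_\ell)\cup A_{\ell+1}\cup E_\ell\cup U .
\]
Lemma~\ref{lem:exp} gives
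\[
|\Lambda_\ell|\le\tfrac14\lambda f+\lambda f+\Delta(b+2)f+2\Delta f=\tfrac94\lambda f\le\theta Q/2 .
\]
Let $v\notin\Lambda_\ell$. Since $v\notin\Gamma(A_\ell)\cup U$ and the generators are invariant under inversion, $y_\ell(v)$ differs from $y_\ell^*(v)$ in at most $h$ parts. Since $v\notin A_{\ell+1}\cup E_\ell$, the syndrome used in Step 3 is $Hy_\ell^*(v)$. Step 3 therefore recovers $y_\ell^*(v)$, and all its parts are returned intact.

An index $u\notin\Gamma(\Lambda_\ell)$ consequently receives $\Enc(x_\ell^*(u))$ with at most $h$ wrong parts, and restores $x_\ell^*(u)$. For the next period we may take
\[
A_\ell'=\Gamma(\Lambda_\ell)\cup W\quad(\ell\le j-2),\qquad A_{j-1}'=A_{j-1}\cup W,\qquad A_j'=W .
\]
Their sizes are at most $\frac9{16}\lambda f+bf$, $2bf$ and $bf$, respectively. As $b\le\lambda/32$, (i) and (ii) hold again.

At the end, each of the $Q$ diagonals is correct outside its set $A_0$. The corresponding pairs $(u,gu)$ form $B$.
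\end{proof}

The wrong blocks in Theorem~\ref{thm:inner} may be spread over all processors. To use few parity processors, we must confine them to a few senders and receivers. We do this with Rabin's information dispersal~\cite{Rabin}, which also lets $P$ be arbitrary.

Let $p$ be the largest prime with $Q=p^3-p\le P$, and identify $G$ with a set of processors. The prime number theorem gives $Q=(1-o(1))P$. Let $m$ be the least multiple of $1/\theta$ with $m\ge\theta\log P$, and put $w=\theta m\ge\theta^2\log P$. The algorithm uses permutations $\pi_1,\dots,\pi_m,\sigma_1,\dots,\sigma_m$ of the $P$ processors, chosen once in Lemma~\ref{lem:perm}.

\begin{algorithm}[All-to-all on $P$ processors]\label{alg:outer}
\mbox{}
\begin{enumerate}
\item Encode each $M_{u,v}$ into $m$ \emph{pieces} with a Reed--Solomon code of dimension $m-10w$. Prefix each piece with the symbol $1$.
\item \emph{Disperse} ($m$ rounds). In round $a$, each $u$ with $\pi_a(u)\in G$ sends piece $a$ of all its blocks to $\pi_a(u)$.
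\item Run Algorithm~\ref{alg:inner}. The block from $y$ to $z$ consists of piece $a$ of $M_{\pi_a^{-1}(y),\sigma_a^{-1}(z)}$, as received by $y$, for $a=1,\dots,m$.
\item \emph{Collect} ($m$ rounds). In round $a$, each $z\in G$ sends the $a$-th piece of every block it received to $\sigma_a^{-1}(z)$.
\item For each $u$, processor $v$ outputs the block whose pieces agree with the received ones in at least $m-5w$ positions. If there is none, it outputs the erasure symbol $\bot$.
\end{enumerate}
Pieces with $\pi_a(u)\notin G$ or $\sigma_a(v)\notin G$ are read as zeros. The code has distance $10w+1$, so the output is unambiguous.
\end{algorithm}

For a set $B$ of pairs, call $(u,v)$ \emph{$B$-spoiled} if $(\pi_a(u),\sigma_a(v))\in B$ for more than $w$ values of $a$. Let $R_0$ be the number of rounds of Algorithm~\ref{alg:inner}. For large $P$ we have $R_0\le2\log P$.

\begin{lemma}\label{lem:perm}
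There is $\delta>0$, depending only on $\theta$, such that the following holds for large $P$. For each integer $1\le f\le\delta P$ and each $\tau\in\{1,R_0\}$, let $\mathcal B_{f,\tau}$ be a family of at most $\binom Pf^\tau$ sets, each containing at most $(\lambda+1)fP$ pairs. Then the permutations can be chosen so that:
\begin{itemize}
\item[(i)] for each $u$, at most $w$ of the $\pi_a(u)$ and at most $w$ of the $\sigma_a(u)$ lie outside $G$;
\item[(ii)] for all $f,\tau$ and $B\in\mathcal B_{f,\tau}$, some set of at most $24f\tau/w$ processors contains an endpoint of every $B$-spoiled pair.
\end{itemize}
\end{lemma}
\begin{proof}
Take
\[
\delta=\min\Big\{\frac{\theta^2}{100},\ \Big(\frac{\theta}{4e(\lambda+1)}\Big)^2,\ 2^{-8/\theta^2}\Big\},
\]
and choose the permutations independently and uniformly. Since $\binom mw\le(e/\theta)^w$, (i) fails with probability at most $2P\big(e(1-Q/P)/\theta\big)^w=o(1)$.

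For (ii), fix $f,\tau$, and put $\rho=f/P$ and $k=\lceil12f\tau/w\rceil$. Then $k\le24\delta P/\theta^2+1\le P/2$. A \emph{matching} is a set of pairs with distinct first coordinates and distinct second coordinates. Fix $B$ and a matching of size $k$. For a given $a$, expose the images of any $i$ of its pairs one at a time. Each image is uniform on at least $(P/2)^2$ possibilities, so all $i$ lie in $B$ with probability at most $(4(\lambda+1)\rho)^i$.

If all $k$ pairs are spoiled, each has $w$ values of $a$ that witness it. We sum over the witnesses and use independence across $a$. The probability is at most
\[
\big(4e(\lambda+1)\rho/\theta\big)^{wk}\le\rho^{wk/2}.
\]
There are at most $P^{2k}\le\rho^{-wk/4}$ matchings, because $w\log(1/\rho)\ge8\log P$. There are at most $(e/\rho)^{f\tau}\le\rho^{-2f\tau}$ sets $B$. Hence some $B\in\mathcal B_{f,\tau}$ has a spoiled matching of size $k$ with probability at most
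\[
\rho^{wk/4-2f\tau}\le\rho^f\le\frac fP\,\delta^{f-1}.
\]
The sum over $f$ and $\tau$ is $O(1/P)$. Outside this event, a maximal spoiled matching has at most $k-1<12f\tau/w$ pairs, and its endpoints form the required set.
\end{proof}

\begin{theorem}\label{thm:a2a}
For every $\epsilon\in(0,1)$ there are $\delta,c,P_0>0$ with the following property. For $P\ge P_0$ and $\mu\ge\log P$, there is a deterministic all-to-all algorithm with a fixed schedule and
\[
C_1\le(1+\epsilon)\log P,\qquad C_2\le(1+\epsilon)\frac{P\mu}{2}\log P ,
\]
such that for all $1\le f\le\delta P$:
\begin{itemize}
\item[(a)] For every $f$-mobile pattern there is a set $D$ with $|D|\le cf$ such that $v$ outputs $M_{u,v}$ for all $u,v\notin D$.
\item[(b)] For every set $S$ of $f$ processors there is a set $D_S$ with $|D_S|\le cf/\log P$ such that the following holds whenever only messages from $S$ are affected and $u,v\notin D_S$. If $u\notin S$, then $v$ outputs $M_{u,v}$. If each message of $u$ is either intact or lost, then $v$ outputs $M_{u,v}$ or $\bot$.
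\end{itemize}
The sets $D$ and $D_S$ do not depend on the data or on the substituted values.
\end{theorem}
\begin{proof}
We use Algorithm~\ref{alg:outer}. Its inner block size is $\mu_0=m(\lceil\mu/(m-10w)\rceil+1)$, so
\[
\log Q\le\mu\le\mu_0\le\frac{\mu}{1-10\theta}+2m\le(1+O(\theta))\mu .
\]
Steps 2 and 4 add $2m$ to $C_1$ and at most $2P\mu_0$ to $C_2$. The cost bounds follow from Theorem~\ref{thm:inner} when $\theta$ is a sufficiently small multiple of $\epsilon$.

The $\delta$ of Lemma~\ref{lem:perm} is below $\theta/(10\lambda)$, so Theorem~\ref{thm:inner} applies for $f\le\delta P$. Let $\mathcal B_{f,R_0}$ consist of its sets $B$ for the patterns with exactly $f$ of the $P$ processors in each of the $R_0$ rounds. Let $\mathcal B_{f,1}$ consist of the sets $B\cup\{(y,z):z\in S\}$, where $|S|=f$ and $B$ belongs to the pattern $\Phi_t=S$. These families do not depend on the permutations. Choose the permutations by Lemma~\ref{lem:perm}, and set $c=50/\theta^2$.

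(a) Enlarge each $\Phi_t$ to size $f$. Let $D$ contain the set from Lemma~\ref{lem:perm}(ii), all processors that send more than $w$ affected messages in Step 2, and all that receive more than $w$ in Step 4. Then
\[
|D|\le24fR_0/w+2mf/w\le cf .
\]
Piece $a$ of $M_{u,v}$ arrives correctly unless $\pi_a(u)\notin G$, or $\sigma_a(v)\notin G$, or $(\pi_a(u),\sigma_a(v))\in B$, or it is affected in Step 2, or it is affected in Step 4. For $u,v\notin D$, each of these five events occurs for at most $w$ values of $a$. Step 5 therefore outputs $M_{u,v}$.

(b) Let $D_S$ be the set from Lemma~\ref{lem:perm}(ii) for the member of $\mathcal B_{f,1}$ defined by $S$. Its size is at most $24f/w\le cf/\log P$. That member also accounts for the faults in Step 4. So for $u,v\notin D_S$, all but at most $3w$ pieces reach $v$ exactly as they were received in Step 2. If $u\notin S$, these pieces are correct and $v$ outputs $M_{u,v}$.

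If the messages of $u$ are intact or lost, each of these pieces is correct or zero. A valid piece starts with $1$, so it is not zero. Any block accepted in Step 5 thus shares at least $m-8w$ pieces with $M_{u,v}$, and must equal it.
\end{proof}

\begin{remark}
The order of $|D|$ is optimal, since an $f$-mobile adversary can erase every message sent to $f$ chosen processors. The same proofs work over any finite field with at least $\max(\Delta,m)$ elements. The constants are large, with $\delta=2^{-O(1/\epsilon^2)}$, and we make no claim about practical machine sizes or floating-point stability.
\end{remark}

\section{Coded Distributed FFT}\label{sec:fft}

Let $N=N_1N_2$, with $K$ dividing $N_1$ and $N_2$, and arrange the input as an $N_1\times N_2$ matrix $X$. The transpose algorithm computes
\[
Z=F_{N_1}\big(T_N\circ(XF_{N_2})\big),
\]
where $F_n$ is the DFT matrix, $\circ$ is the entrywise product, and $T_N=(\omega_N^{nk})$, for $0\le n<N_1$ and $0\le k<N_2$, holds the twiddle factors. Split $X$ and $Z$ into blocks $X_0,\dots,X_{K-1}$ and $Z_0,\dots,Z_{K-1}$ of $L=N_2/K$ consecutive columns.

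A processor may now crash before it sends anything, so the input must be stored redundantly. Let $(\gamma_{j,u})$ generate a systematic $(P,K)$ MDS code. Processor $u$ starts with $\sum_j\gamma_{j,u}X_j$ and should finish with $\sum_j\gamma_{j,u}Z_j$. This is the encoded output format of~\cite{JLG}. As there, we do not charge for a final decoding.

To keep all communication inside two protected exchanges, we treat the twiddle factors by a degree count of the kind used in Lagrange coded computing~\cite{LCC}. The points $\xi_n=\omega_N^{nL}$, for $0\le n<N_1$, are distinct. Let $\phi(z)=(\phi_0(z),\dots,\phi_{K-1}(z))$ be the row-vector polynomial of degree below $N_1$ whose value at $\xi_n$ is row $n$ of $X$. Assign to the processors disjoint sets $\Xi_u\subset\mathbb C$ of $N_1/K+1$ points each.

\begin{algorithm}[FFT with protected transposes]\label{alg:fft}
\mbox{}
\begin{enumerate}
\item Processor $u$ interpolates its input to obtain $\sum_j\gamma_{j,u}\phi_j(z)$. Using Algorithm~\ref{alg:outer}, it sends to each $v$ the values of this polynomial on $\Xi_v$.
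\item Processor $v$ corrects errors and erasures to obtain $\phi$ on $\Xi_v$. Row FFTs give the values of $\phi(z)F_{N_2}=(\psi_0(z),\dots,\psi_{K-1}(z))$ there.
\item Using Algorithm~\ref{alg:outer}, each $u$ sends to each $v$ the values on $\Xi_u$ of $\chi_v(z)=\sum_j\gamma_{j,v}z^j\psi_j(z)$.
\item Processor $v$ corrects errors and erasures to obtain $\chi_v$. It forms the $N_1\times L$ matrix with entries $\omega_N^{ni}\chi_v(\xi_n)_i$ and multiplies it on the left by $F_{N_1}$.
\end{enumerate}
\end{algorithm}

Both exchanges have block size $\mu=(1+K/N_1)N/K^2$.

\begin{theorem}\label{thm:fft}
Take $\delta,c,P_0$ from Theorem~\ref{thm:a2a}, and let $P\ge P_0$, $N\ge K^2\log P$ and $1\le f\le\delta P$. Then $Z$ can be decoded from the outputs of Algorithm~\ref{alg:fft} in each of these cases:
\begin{itemize}
\item[(a)] the fault pattern is $f$-mobile and $4cf\le r$;
\item[(b)] at most $f$ processors crash, at arbitrary times, and
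\begin{equation}\label{eq:budget}
f+2\lfloor cf/\log P\rfloor\le r .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
The twiddle factor in row $n$ and column $jL+i$ is $\xi_n^j\omega_N^{ni}$. A processor $v$ that recovers $\chi_v$ therefore outputs $\sum_j\gamma_{j,v}Z_j$.

In Step 1, the blocks intended for $v$ form a codeword of the MDS code. In Step 3, $\deg\chi_v\le N_1+K-2$, while any $K$ processors hold $N_1+K$ evaluations. So the codes decoded in Steps 2 and 4, like the output code, have block distance at least $r+1$. Each can be decoded when the number of erasures plus twice the number of errors is at most $r$.

In case (a), let $D$ be the union of the exceptional sets of the two exchanges, so that $2|D|\le r$. A processor outside $D$ receives wrong blocks only from $D$ in Step 1, and decodes correctly. The same then holds in Step 3. All outputs outside $D$ are thus correct.

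In case (b), let $S$ be a set of $f$ processors that includes all those that crash. The same set $D_S$ applies to both exchanges. A processor that crashed earlier may be regarded as holding the correct blocks, with all its messages lost. In each exchange in turn, a live processor outside $D_S$ sees errors only from $D_S$ and further erasures only from $S$. It decodes correctly by \eqref{eq:budget}, and the same count applies to the outputs.
\end{proof}

\section{Communication Cost of Tolerating Crashes}\label{sec:cost}

We now determine how many crashes are compatible with negligible overhead. We isolate the transpose-and-decode step of~\cite{JLG} as a communication problem. The lower bounds concern this problem, rather than every possible way of computing a DFT.

\begin{definition}[Coded transpose]
A \emph{coded transpose} is an all-to-all in which, for each $v$, the column $(M_{u,v})_u$ is an arbitrary codeword of a fixed linear $(P,K)$ MDS code. Given which processors crash and when, $v$ is \emph{served} if it survives and outputs its column for every input. An algorithm \emph{tolerates $f$ crashes} if, whenever $f'\le f$ processors crash, at most $(r-f')/2$ survivors are not served.
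\end{definition}

The last condition is what a subsequent MDS decoder needs. Our lower bounds use only its consequence that at least $K$ processors are served. They allow unlimited bandwidth and nonlinear coding. Part (b) adapts a familiar argument from fault-tolerant broadcasting~\cite{Liestman}.

\begin{theorem}\label{thm:lower}
Let $2\le K<P\le2K$. Suppose that a coded transpose with a fixed schedule of $R$ rounds tolerates $f\ge1$ crashes.
\begin{itemize}
\item[(a)] If $P=2^R$, then $r\ge\sqrt{fP/3}$.
\item[(b)] If $f\le P/3$ and $s=R-\lceil\log K\rceil+1$, then $r\ge f+\lfloor f/s\rfloor$.
\item[(c)] $R\ge(\log K-1)/\log(2-f/P)$.
\end{itemize}
\end{theorem}
\begin{proof}
Say that $v$ \emph{hears} $u$ if $u=v$ or a chain of delivered messages, in increasing rounds, leads from $u$ to $v$. The output of $v$ depends only on the inputs of processors it hears. Some nonzero codeword vanishes on any $K-1$ given positions, so a served processor hears at least $K$ processors. In $t$ rounds a processor hears at most $2^t$. In particular $1\le s\le R$. Clearly also $f\le r$.

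(a) Choose $t$ with $r<2^t\le2r$. Since $2r\le P$, we have $t\le R$. Let $I(v)$ consist of $v$ and the processors with a scheduled chain to $v$ in rounds $t+1,\dots,R$. Then $|I(v)|\le P/2^t$.

Crash a uniformly random set $S$ of $f$ processors just after round $t$. A survivor $v$ hears at most $2^t|I(v)\setminus S|$ processors. As $P-2^t<K$, it is served only if $|I(v)|=P/2^t$ and $I(v)\cap S=\emptyset$. This has probability at most $(1-2^{-t})^f\le e^{-f/(2r)}$. Hence $K\le Pe^{-f/(2r)}$. Using $1-e^{-x}\ge2x/3$ for $0\le x\le1/2$, we get $r/P\ge f/(3r)$.

(b) Join two processors if one sends to the other in the last $s$ rounds. This graph has degree at most $2s$, and $P/(2s+1)\ge f/s$. It therefore has an independent set $W$ of size $\lfloor f/s\rfloor$. At most $f$ processors send to $W$ in those rounds, and they lie outside $W$. Crash them at the start, together with enough others outside $W$ to make $f$ crashes. Each member of $W$ hears at most $2^{R-s}<K$ processors. Thus $f+|W|\le r$.

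(c) Crash a uniformly random set of $f$ processors at the start. If $v$ hears $u$, it does so through a chain with distinct senders, since a loop can be replaced by waiting. A chain ending at $v$ is determined by its set of rounds. A chain with $j$ distinct senders survives with probability at most $(1-f/P)^j$. There are always at least $K^2$ pairs in which $v$ hears $u$, so
\[
K^2\le P\sum_{j=0}^R\binom Rj(1-f/P)^j=P(2-f/P)^R .
\]
Now use $P\le2K$.
\end{proof}

Part (b) shows that the term $f/\log P$ in \eqref{eq:budget} has the optimal order among algorithms with $O(\log P)$ rounds.

As $K\to\infty$, we say that a coded transpose has \emph{negligible overhead} if
\[
C_1\le(1+o(1))\log K\qquad\text{and}\qquad C_2\le(1+o(1))\frac{K\mu}{2}\log K .
\]
Its cost is then at most $1+o(1)$ times that of the uncoded, fault-free transpose \eqref{eq:bench} on $K$ processors, whatever $\alpha$ and $\beta$ are.

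\begin{theorem}\label{thm:main}
Let $K\to\infty$ with $K<P\le2K$ and $\mu\ge\log P$. A coded transpose with a fixed schedule and negligible overhead can tolerate
\begin{itemize}
\item[(a)] $P-K$ crashes if and only if $P-K=o(\log K)$;
\item[(b)] $(1-o(1))(P-K)$ crashes if and only if $P-K=o(K)$.
\end{itemize}
\end{theorem}
\begin{proof}
Run the algorithm of Theorem~\ref{thm:a2a} and decode each column. If \eqref{eq:budget} holds, every survivor outside $D_S$ is served, as in the proof of Theorem~\ref{thm:fft}(b). Since $|D_S|\le(r-f)/2$, the algorithm tolerates $f$ crashes.

Suppose $r=o(K)$. Let $\epsilon\to0$ slowly enough that $P\ge P_0(\epsilon)$, $r\le\delta(\epsilon)P$ and $c(\epsilon)=o(\log P)$. The overhead is negligible because $P=(1+o(1))K$. The choice
\[
f=r-2\lfloor cr/\log P\rfloor=(1-o(1))r
\]
satisfies \eqref{eq:budget}. If $r=o(\log K)$, we can also arrange that $cr<\log P$, and then $f=r$.

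Conversely, suppose that $f=(1-o(1))r$ crashes are tolerated and $r$ is not $o(K)$. Along a subsequence, $f/P$ is bounded below by a positive constant. Theorem~\ref{thm:lower}(c) then gives $R\ge(1+\Omega(1))\log K$, which completes (b). If $f=r$ crashes are tolerated with negligible overhead, then $r=o(K)$ by (b). Theorem~\ref{thm:lower}(b) forces $s>r$, that is, $R\ge\lceil\log K\rceil+r$. Hence $r=o(\log K)$.
\end{proof}

\begin{corollary}
Let $K\to\infty$ with $K=o(N_1)$, $N\ge K^2\log P$ and $P-K=o(K)$. Algorithm~\ref{alg:fft} computes the encoded FFT of an encoded input at communication cost at most
\[
(1+o(1))\cdot2\Big(\alpha\log K+\beta\frac{N}{2K}\log K\Big),
\]
which is asymptotically the cost of the two uncoded transposes. It withstands $(1-o(1))(P-K)$ crashes at arbitrary times, and $P-K$ crashes if $P-K=o(\log K)$. Alternatively, it withstands any prescribed number $f=o(P-K)$ of corrupted messages in every round.
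\end{corollary}
\begin{proof}
Here $\mu=(1+o(1))N/K^2$. Apply Theorem~\ref{thm:fft} with $\epsilon\to0$ as in the last proof. For the final claim, let $\epsilon$ tend to $0$ slowly enough that also $4c(\epsilon)f\le r$.
\end{proof}

\section{Future Work}
For overhead $\epsilon$, our algorithm tolerates a fault rate of $2^{-O(1/\epsilon^2)}$, while Theorem~\ref{thm:lower}(c) only limits the rate to $O(\epsilon)$. The exponential loss comes from Lemma~\ref{lem:perm}, since the rate in Theorem~\ref{thm:inner} is polynomial in $\theta$. A better dispersal step, preferably with explicit permutations, would narrow this gap. We also do not know whether schedules that react to observed crashes can pass the threshold $P-K=o(K)$.

\end{document}
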